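# Edge-Cost Clustering on the Line and in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of partitioning $n$ points of $\mathbb R^d$ into $k$ clusters so as to minimize the sum of squared distances within clusters. In fixed dimension the known exact algorithms take time $n^{O(k)}$, with or without point weights. We ask how the exponent must depend on $k$, and whether weights affect the answer.

For unit weights on the line the exponent is logarithmic. We give an $n^{O(\log k)}$ algorithm, and show that an $f(k)n^{o(\log k)}$ algorithm would find $r$-cliques in $\nu$-vertex graphs in time $g(r)\nu^{o(r)}$. This problem is therefore not in P unless FPT = W[1], and not NP-hard unless NP has quasipolynomial algorithms.

In every other case the exponent is linear, under corresponding assumptions. With weights the problem on the line is NP-hard and encodes $\Omega(k)$-SUM, although it has a fully polynomial approximation scheme. In the plane, even with unit weights, it is strongly NP-hard and encodes $(k/4)$-Clique.

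## Contents

1. Introduction
2. Potentials and heavy points
3. The case $d=1$
4. The cases $d\ge2$
5. Discussion
6. Appendix: proof of lemma 8

# 1 Introduction

Let $T\subset\mathbb R^d$ consist of $n$ distinct points with positive weights $w_u$. The cost of a cluster $S\subseteq T$ is

$$\phi(S)=\sum_{\{u,v\}\subseteq S}w_uw_v|u-v|^2 .$$

A $k$-partition divides $T$ into at most $k$ clusters, and its cost is the sum of their costs. We write $\mathrm{opt}_k(T)$ for the least such cost. The problem is known as edge-cost, or min-sum, clustering for $\ell_2^2$.

Schulman [15], building on Boros and Hammer [3] and on Inaba, Katoh and Imai [10], showed that optimal clusters are separated by spheres. He obtained an exact algorithm running in time $O(n^{(d+2)k+1})$ for fixed $d$ and $k$, and called for a better dependence on $k$. He also observed that his results hold equally for unit and for arbitrary weights.

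We ask whether the problem itself is indifferent to weights, and begin on the line. One might expect dynamic programming to dispose of that case. The difficulty is that a sphere in $\mathbb R$ is a pair of points, so one cluster can surround others. For example, if $T$ consists of $-1$, $1$ and five points very near $0$, all of unit weight, then $\{-1,1\}$ is a cluster of the optimal 2-partition. A surrounding cluster can have many pieces, and its cost couples all of them.

The results are as follows.

| | exact algorithm | reduction from | status for unrestricted $k$ |
|---|---|---|---|
| $d=1$, unit weights | $n^{O(\log k)}$ (theorem 5) | $r$-Clique, $k=8\cdot3^r+3$ (theorem 9) | quasipolynomial; not in P unless FPT = W[1] |
| $d=1$, any weights | $n^{O(k)}$ (known) | $\ell$-SUM, $k=6\ell+3$ (theorem 11) | NP-hard; has an FPTAS (theorem 6) |
| fixed $d\ge2$, unit weights | $n^{O(k)}$ (known) | $r$-Clique, $k=4r$ (theorem 12) | strongly NP-hard |

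In each row the order of the exponent is optimal, unless the problem in the third column can be solved with an exponent sublinear in its parameter. We state the lower bounds as explicit reductions. We do not use the Exponential Time Hypothesis, of which a refutation has been announced (see the discussion in [2]).

To our knowledge no exact algorithm with exponent $o(k)$ was known even on the line, and earlier hardness results require unbounded dimension. For those results, and for approximation schemes exponential in $k$, see [11] and its references.

The main construction is proposition 7. It shows that points on a line can simulate an arbitrary layered graph, using only two clusters per layer, so that one further cluster traces a path through the graph. We begin with three simple tools.

# 2 Potentials and heavy points

The *potential* of a cluster $S$ at a point $p$ is $f_S(p)=\sum_{u\in S}w_u|p-u|^2$. Moving $p$ from $S$ to $S'$ changes the cost by $w_p(f_{S'}(p)-f_S(p))$. Hence we have the 1-stability condition of [15]:

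**Lemma 1** *In an optimal partition every point belongs to a cluster whose potential at that point is least.* □

Our constructions assign each cluster a very heavy point, its *core*. Lighter points are placed where the potentials of two or three clusters nearly tie. An integer variable is represented by the amount of light weight that goes to one side, as in the next lemma.

**Lemma 2** *Let $V$ be a quadratic polynomial with leading coefficient at least $1/2$, and let $a_0<\dots<a_q$ be integers. Give item $j\in\{1,\dots,q\}$ width $a_j-a_{j-1}$ and price $V(a_j)-V(a_{j-1})$. A set of items of total width $x-a_0$ has price $V(x)-V(a_0)$ if it is an initial segment. Otherwise its price exceeds this by at least $1$.*

**Proof:** The price is a sum of $x-a_0$ distinct increments $V(i+1)-V(i)$ with $i\ge a_0$. Each increment exceeds the preceding one by at least $1$. □

Polynomially bounded weights can be removed.

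**Lemma 3** *Let $T$ have integer coordinates bounded in absolute value by $\Delta\ge1$, and integer weights of sum $W$. Put $\Lambda=10\Delta W^3$. Form $T'$ by replacing each $p$ with the unit-weight points $\Lambda p+je_1$, $0\le j<w_p$. Then $\mathrm{opt}_k(T)$ is the integer nearest to $\Lambda^{-2}\mathrm{opt}_k(T')$.*

**Proof:** First place all the copies of $p$ at $\Lambda p$. They contribute nothing to the potentials there, so they may all be moved to a cluster of least potential without increasing the cost. The optimum is thus $\Lambda^2\mathrm{opt}_k(T)$. Spreading the copies changes each of fewer than $W^2/2$ squared distances by at most $5\Lambda\Delta W$, for a total below $\Lambda^2/4$. □

Each construction has a size parameter $m\ge2$. We let $1/\eta$ be the least power of $2$ exceeding $m^{c_0}$, where $c_0$ is a sufficiently large absolute constant, and put

$$H=\eta^{-3}.$$

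We write $O^*(X)$ for a quantity of absolute value at most $m^cX$, where $c$ is an absolute constant independent of $c_0$. Thus $O^*(\sqrt\eta)$ is as small as we wish, while $H$ is polynomial in $m$.

# 3 The case $d=1$

## 3.1 Preliminaries and related literature

For $S\subset\mathbb R$ let $A(S)=\sum w_u$, $M(S)=\sum w_uu$ and $B(S)=\sum w_uu^2$, with sums over $u\in S$. Then

$$\phi(S)=A(S)B(S)-M(S)^2. \tag{1}$$

Schulman traces the criterion $\phi$ to work of Kiseleva, Muchnik and Novikov [12] in one dimension. Two neighboring criteria are polynomial on the line. For $k$-means the optimal clusters are intervals [5]. For the sum of unsquared distances they may be nested, and Hansen, Jaumard and Simeone [8] give an $O(n^5k^2)$ algorithm. Nested optima were studied by Boros and Hammer [3].

Our exact algorithm combines nesting with Gusfield's doubling argument for parametric shortest paths [7]. Nikolova, Kelner, Brand and Mitzenmacher [14] used the resulting bound to optimize nonlinear functions of paths. The threefold recursion in our appendix is modeled on the parametric lower bounds of Carstensen [4] and of Mulmuley and Shah [13]; see also [6].

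## 3.2 Necessary condition for optimality

The following is a form of the sphere separation of [3, 15].

**Proposition 4** *In an optimal partition there are no distinct clusters $S,S'$ and points $p_1<p_2<p_3<p_4$ with $p_1,p_3\in S$ and $p_2,p_4\in S'$.*

**Proof:** The polynomial $h=f_S-f_{S'}$ has degree at most 2, so $\sum_i h(p_i)/\prod_{j\ne i}(p_i-p_j)=0$. By lemma 1 all four terms are nonnegative. Hence $h(p_1)=h(p_2)=0$. Exchanging $p_1$ and $p_2$ then changes the cost by $-2w_{p_1}w_{p_2}(p_1-p_2)^2<0$. □

Let $I$ be an interval of consecutive points of $T$, and let $F(I,\kappa)=\mathrm{opt}_\kappa(I)$. A *scan* covers $I$ from left to right in steps. Each step consists of a nonempty *run* $R$ of consecutive points, followed by a *gap* $G$ with an integer budget $\kappa_G\ge1$. The last gap alone may be empty, in which case its budget and cost are $0$. The budgets total at most $\kappa-1$, so there are at most $\kappa$ steps. We claim that

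$$F(I,\kappa)=\min_{\text{scans}}\Big[\phi\Big(\bigcup R\Big)+\sum F(G,\kappa_G)\Big]. \tag{2}$$

Every scan describes a $\kappa$-partition of the stated cost. Conversely, take an optimal partition of $I$, and let the runs be the maximal intervals of the cluster containing the first point. By proposition 4 every other cluster lies within one gap. This proves (2).

## 3.3 Exact deterministic algorithm

**Theorem 5** *For points on the line with integer weights of sum $W$, and $2\le k\le n$, an optimal $k$-partition can be found in $W^{O(\log k)}$ arithmetic operations. For unit weights this is $n^{O(\log k)}$. If the coordinates are integers in $[0,\Delta]$, the number of operations is also at most $(W\Delta)^{O(1)}$.*

**Proof:** Evaluate (2) in order of increasing $|I|$. For given $I$ and $\kappa$, try each value $a\le W$ for the total weight of the runs.

Form an acyclic graph whose states record the position reached, the budget spent, and the weight of the runs so far. It has $N\le(n+1)k(W+1)$ states. Its arcs are the steps, and two states are joined by at most one arc. Label a step with the vector

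$$\big(M(R),\ aB(R)+F(G,\kappa_G)\big)\in\mathbb R^2 .$$

By (1), a complete scan of weight $a$ whose labels sum to $(x,y)$ has cost $y-x^2$. This function is concave, so it suffices to examine the vertices of the convex hull of the sums.

Let $P_h(s,s')$ be the convex hull of the sums along paths from $s$ to $s'$ with at most $2^h$ arcs. Then

$$P_{h+1}(s,s')=\operatorname{conv}\bigcup_{s''}\big(P_h(s,s'')+P_h(s'',s')\big).$$

A Minkowski sum of two convex polygons has at most as many vertices as the two together. So $P_h$ has at most $(2N)^h$ vertices. We compute these polygons up to $h=\lceil\log_2k\rceil$, storing a path for each vertex.

For integer coordinates, $x$ is an integer in $[0,W\Delta]$, so no polygon has more than $2(W\Delta+1)$ vertices. □

On rational input all intermediate numbers have polynomial length.

## 3.4 Deterministic approximation algorithm

**Theorem 6** *For rational points on the line with arbitrary rational weights, and any $k$, a $k$-partition of cost at most $(1+\varepsilon)\mathrm{opt}_k(T)$ can be found in time polynomial in the input length and $1/\varepsilon$.*

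**Proof:** We trim the states of (2), as in approximation schemes for knapsack [9]. Assume $\varepsilon\le1$ and put $\theta=\varepsilon/(2n)$. Let $\tilde F$ denote the costs already computed for shorter intervals.

Consider a partial scan ending at the point $p$, whose runs have union $S$. Record the four nonnegative numbers

$$\sum_{u\in S}w_u(p-u)^i\quad(i=0,1,2),\qquad \phi(S)+\sum\tilde F(G,\kappa_G).$$

For every later point $v$ we have $v-u=(v-p)+(p-u)$, with both summands nonnegative. Hence a further step transforms the record by an affine map with nonnegative coefficients, depending only on that step.

Classify each number by the power of $1+\theta$ just below it, with a separate class for $0$. For each position, budget and quadruple of classes, keep one partial scan. There are polynomially many classes.

By induction, for every partial scan with $i$ steps we keep one with the same position and budget whose record is at most $(1+\theta)^i$ times as large in each coordinate. A complete scan has at most $|S|$ steps, and its gaps have at most $|I|-|S|$ points. Induction on $|I|$ now gives

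$$\tilde F(I,\kappa)\le(1+\theta)^{|I|}F(I,\kappa)\le(1+\varepsilon)F(I,\kappa).\qquad\square$$

## 3.5 Simulation of a layered graph

Fix integers $L\ge2$ and $q\ge1$, and take $m=Lq$ as the size parameter. Let $Q=\{0,\dots,q\}$. Put $g_t=1$ for even $t$ and $g_t=q+1$ for odd $t$, and let

$$N_t=qg_t,\qquad U=N_t+N_{t+1}=(q+1)^2-1 .$$

A system of *markers* consists of points

$$z_{t,j}=t+\eta^3\big(g_t(j-q/2)+o_{t,j}\big)\qquad(1\le t\le L,\ j\in Q),$$

with rational offsets $|o_{t,j}|\le1/16$ and rational weights in $(0,2\eta]$. A sequence $x\in Q^L$ selects the set $Z(x)=\{z_{1,x_1},\dots,z_{L,x_L}\}$. Note that $\phi(Z(x))=O^*(\eta^2)$.

**Proposition 7** *Let markers, rational tables $c_t:Q^2\to[-2\eta,2\eta]$ for $1\le t<L$, and an integer $b\ge1$ be given. In time polynomial in $b$ and the length of the data, one can add $O(Lq^2)$ weighted points to the markers, obtaining $T\subset\mathbb R$, and compute a number $K$, so that*

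$$\Big|\,\mathrm{opt}_{2L+3}(T)-K-\min_{x\in Q^L}\Big[\phi(Z(x))+\sum_{t=1}^{L-1}c_t(x_t,x_{t+1})\Big]\Big|\le2^{-b}. \tag{3}$$

*The added weights are multiples of $\eta/8$ and are at most $4H$. The added coordinates lie in $[-\eta^{-2},\eta^{-2}]$ and have a common denominator of size $2^{O(b)}m^{O(1)}$.*

The value $x_t$ will be the position of the boundary between two clusters meeting near $t$. A cluster normally couples its left and right boundaries strongly. We cancel this coupling by nesting a second cluster inside it, with which it exchanges points called counters. All sequences $x$ then nearly tie. Moreover the number of counters exchanged determines the pair $(x_t,x_{t+1})$, so small displacements of the counters can charge a prescribed cost for each pair.

**Proof:** Add the following points.

| points | indices | position | weight |
|---|---|---|---|
| two anchors | | $\pm\eta^{-2}$ | $\eta/8$ |
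| main cores | $0\le t\le L$ | $t+\frac12+\frac{\eta^3}4(N_t-N_{t+1})$ | $H-3U+\frac12$ |
| inner cores | $0\le t\le L$ | $t+\frac12+3\eta$ | $4H$ |
| counters | $0\le t\le L$, $1\le j\le U$ | $t+\frac12+2\eta+\frac{\eta^2}{48}(j-U-\frac14+\delta_{t,j})$ | $4$ |
| beads | $1\le t\le L$, $1\le j\le q$ | $t+\eta^3g_t(j-\frac{q+1}2)$ | $g_t$ |

The displacements $\delta$ are chosen in step 5. Until then we assume only that $\|\delta\|_\infty\le\sqrt\eta$. The beads and markers of index $t$ form *site* $t$.

*Step 1: cores and anchors.* A partition that gives each core its own cluster, and puts both anchors in the remaining one, costs $O^*(\eta^{-3})$. A cluster containing two cores, or a core and an anchor, costs at least $\eta^{-4}$. So every optimal partition is of the first kind. Call the clusters of the main cores $C_t$, those of the inner cores $D_t$, and that of the anchors $Y$.

*Step 2: the available choices.* At a point $t+\eta^3\xi$ of site $t$, the potentials of the anchors and the two adjacent main cores are, up to $O^*(\eta)$,

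$$\begin{aligned}
\text{anchors:}&\quad H/4,\\
\text{core of }C_{t-1}:&\quad H/4-U+1/8+(N_t/2+\xi),\\
\text{core of }C_t:&\quad H/4-U+1/8+(N_t/2-\xi).
\end{aligned}\tag{4}$$

Every other core has potential at least $H/2$ there.

At a counter $t+\frac12+2\eta+\eta^2\xi$ we have, up to $O^*(\eta)$,

$$\text{core of }C_t:\ \ 4/\eta+4\xi,\qquad\text{core of }D_t:\ \ 4/\eta-8\xi. \tag{5}$$

The anchors and every other core have potential at least $H/4$ there.

Beads, counters and markers add only $O^*(1)$ to the potentials at these points. By lemma 1, each point of site $t$ lies in $C_{t-1}$, $C_t$ or $Y$, and each counter of index $t$ lies in $C_t$ or $D_t$. From now on we consider only partitions of this form.

*Step 3: beads and counters.* Let $l_t$ and $r_t$ be the total weights of the beads of site $t$ lying in $C_{t-1}$ and in $C_t$ respectively. Set $r_0=l_{L+1}=0$. Let $u_t$ be the number of counters in $C_t$. Up to a constant independent of the partition, and an error $O^*(\eta+\|\delta\|_\infty)$, the cost has four parts.

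(a) *Beads with cores and anchors.* The term $H/4$ in (4) is paid wherever a bead goes. For bead $j$ we have $N_t/2+\xi=g_t(j-\frac12)$ and $N_t/2-\xi=g_t(q-j+\frac12)$. By lemma 2, site $t$ contributes

$$\tfrac12l_t^2+\tfrac12r_t^2+(\tfrac18-U)(l_t+r_t)$$

if $C_{t-1}$ takes an initial segment of its beads and $C_t$ a final segment. Otherwise it contributes at least $1$ more.

(b) *Counters with cores.* By (5), counter $j$ pays $j-U-\frac14$ more in $C_t$ than in $D_t$. The contribution is $\frac12u_t^2+(\frac14-U)u_t$ if $C_t$ takes an initial segment, and at least $1$ more otherwise.

(c) *Beads and counters within $C_t$.* Counters have weight $4$ and lie at distance $\frac12+O^*(\eta)$ from both sites. The contribution is $r_tl_{t+1}+u_t(r_t+l_{t+1})$.

(d) *Pairs of beads within $Y$.* Their contribution is nonnegative, and is zero if $Y$ contains no bead.

A marker pays its weight times $H/4$, plus $O^*(\eta)$, wherever it goes. It is therefore accounted for by the constant and the error. The error also covers pairs within one site or within one group of counters.

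Put $e_t=r_t+l_{t+1}+u_t-U$. Up to another constant, the four parts sum to

$$\sum_{t=0}^L\Big(\frac{e_t^2}2+\frac{e_t}4\Big)+\frac18\sum_{t=1}^L(N_t-l_t-r_t)+X, \tag{6}$$

where $X\ge0$ collects (d) and the excesses in (a) and (b).

For a nonzero integer $e$ we have $e^2/2+e/4\ge1/4$. So (6) is either $0$ or at least $1/8$. It is $0$ exactly when, for some $x\in Q^L$ and all $t$:

- the first $x_t$ beads of site $t$ lie in $C_{t-1}$, and the others in $C_t$;
- the first $U-r_t-l_{t+1}$ counters of index $t$ lie in $C_t$, and the others in $D_t$.

Every $x$ can be realized, since $0\le r_t+l_{t+1}\le U$. The error is much smaller than $1/8$, so every optimal partition has this form.

*Step 4: markers.* In such a partition $r_{t-1}+u_{t-1}=U-g_tx_t$ and $l_{t+1}+u_t=U-g_t(q-x_t)$. These are, up to $O^*(\eta)$, the contributions of the non-core points of $C_{t-1}$ and $C_t$ to their potentials at site $t$. Adding them to (4), we find that the potentials of $Y$, $C_{t-1}$ and $C_t$ at $z_{t,j}$ are, up to $O^*(\eta)$,

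$$\frac H4,\qquad\frac H4+\frac18+g_t(j-x_t)+o_{t,j},\qquad\frac H4+\frac18-g_t(j-x_t)-o_{t,j}.$$

By lemma 1 the marker lies in $C_{t-1}$ if $j<x_t$, in $Y$ if $j=x_t$, and in $C_t$ if $j>x_t$.

The partition is now determined by $x$; call it $\mathcal S(x)$. We have shown that $\mathrm{opt}_{2L+3}(T)=\min_x\phi(\mathcal S(x))$ for every admissible $\delta$.

*Step 5: choice of the displacements.* At $\delta=0$ let $\Gamma(x)=\phi(\mathcal S(x))-\phi(Z(x))$. This is exactly a sum of terms each depending on at most two consecutive coordinates of $x$: the costs of the $C_t$ and $D_t$, and the costs of pairs involving an anchor. By step 3, $\Gamma(x)-\Gamma(0)=O^*(\eta)$.

Write $x^{[t]}=(x_1,\dots,x_t,0,\dots,0)$. Define $\Gamma_1=\Gamma(x^{[2]})-\Gamma(0)$, and $\Gamma_t=\Gamma(x^{[t+1]})-\Gamma(x^{[t]})$ for $2\le t<L$. Then $\Gamma_t$ depends only on $(x_t,x_{t+1})$, can be tabulated exactly, and satisfies

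$$\Gamma(x)=\Gamma(0)+\sum_{t=1}^{L-1}\Gamma_t(x_t,x_{t+1}),\qquad\Gamma_t=O^*(\eta).$$

Leave the counters of indices $0$ and $L$ undisplaced, and fix $1\le t<L$. In $\mathcal S(x)$,

$$u_t=g_tx_t+g_{t+1}(q-x_{t+1}).$$

This is a bijection from $Q^2$ to $\{0,\dots,U\}$, so we may regard $c_t$ and $\Gamma_t$ as functions of $u=u_t$.

The vector $\delta=(\delta_{t,1},\dots,\delta_{t,U})$ affects only $\phi(C_t)+\phi(D_t)$. Let $\Psi(u,\delta)$ be the change it causes, an explicit quadratic polynomial in $\delta$ for each $u$. If counter $j$ is at $p$ and lies in the cluster $S$, then

$$\frac{\partial\Psi}{\partial\delta_{t,j}}=\frac{\eta^2}6\sum_{v\in S}w_v(p-v)=\begin{cases}\ \ \,1/3+O^*(\eta)&j\le u,\\-2/3+O^*(\eta)&j>u.\end{cases}$$

Hence the map $J(\delta)=\big(\Psi(u,\delta)-\Psi(u-1,\delta)\big)_{u=1}^U$ has $J(0)=0$, and its Jacobian is $I+O^*(\eta)$ throughout the cube $\|\delta\|_\infty\le\sqrt\eta$.

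Let $y$ be the vector of successive differences of $c_t-\Gamma_t$, so that $y=O^*(\eta)$. The map $\delta\mapsto\delta+y-J(\delta)$ has Lipschitz constant at most $1/2$ in the maximum norm. It sends the cube into the cube of radius $\frac34\sqrt\eta$, and its fixed point solves $J(\delta)=y$.

Choose $b'=b+O(\log m)$ with $2^{-b'}\le\eta$ and $5LU2^{-b'}\le2^{-b}$. Iterate the map $b'$ times from $0$, rounding each time to multiples of $2^{-b'}$. The iterates stay in the cube and end within $3\cdot2^{-b'}$ of the fixed point. So $\|J(\delta)-y\|_\infty\le5\cdot2^{-b'}$.

Summing differences, $\Gamma_t(u)+\Psi(u,\delta)-c_t(u)$ is within $5U2^{-b'}$ of its value $K_t$ at $u=0$. Doing this for each $t$ gives (3) with $K=\Gamma(0)+\sum K_t$. The claims about weights and coordinates can be read from the table. □

## 3.6 Lower bound for unit weights

By (1), the cluster of selected markers contributes the negative square of a sum along the path. One such term suffices to express a clique.

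**Lemma 8** *Given a graph on $\nu$ vertices and $2\le r\le\nu$, let $\ell=3^r$ and $q=2r\nu^3$. In time $(2^r\nu)^{O(1)}$ one can compute integer tables $\pi_i:Q^2\to\mathbb Z$ and integers $\alpha_i$, all of $O(r\log\nu)$ bits, such that*

$$E(s)=\sum_{i=1}^{\ell-1}\pi_i(s_i,s_{i+1})-\Big(\sum_{i=1}^\ell\alpha_is_i\Big)^2$$

*is nonnegative on $Q^\ell$, and has a zero if and only if the graph has an $r$-clique.*

The proof is in the appendix.

Apply proposition 7 with $L=4\ell$. Call $x$ *proper* if, for some $s\in Q^\ell$,

$$(x_{4i-3},x_{4i-2},x_{4i-1},x_{4i})=(s_i,\ s_i,\ q-s_i,\ q-s_i)\qquad(1\le i\le\ell).$$

For proper $x$ we have $\sum_tg_t(x_t-q/2)=0$.

Choose a power of two $\sigma=2^{-O(r\log\nu)}$ with $\sigma q|\alpha_i|\le1/16$ and $\sigma^2|\pi_i|\le1$ for all $i$. Give every marker weight $\eta$. Set $o_{4i-3,j}=\sigma\alpha_ij$, and set the other offsets to $0$.

With $M_0=1+\dots+L$ and $h_t(j)=\eta^2(Lz_{t,j}^2-2M_0z_{t,j})$, equation (1) reads

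$$\phi(Z(x))=\eta^2M_0^2+\sum_th_t(x_t)-\eta^2\Big(\sum_tz_{t,x_t}-M_0\Big)^2 .$$

For proper $x$ the last term is $-\eta^8\sigma^2(\sum\alpha_is_i)^2$. Build the tables $c_t$ from three kinds of term:

- $-h_t(x_t)$ for each $t$;
- $\eta^8\sigma^2\pi_i(q-x_{4i},x_{4i+1})$ for each $i<\ell$;
- a penalty $\eta$ for each failure of $x_{4i-3}=x_{4i-2}$, of $x_{4i-2}+x_{4i-1}=q$, or of $x_{4i-1}=x_{4i}$.

Each table contains at most one penalty, and all other terms are $O^*(\eta^2)$. So $|c_t|\le2\eta$, and the minimum in (3) is attained at a proper $x$. It equals

$$\eta^2M_0^2+\eta^8\sigma^2\min_sE(s).$$

Take $2^{-b}=\eta^8\sigma^2/4$. Since $E$ is integer valued, comparing the optimum with $K+\eta^2M_0^2+\eta^8\sigma^2/2$ decides whether $E$ has a zero.

Finally, multiply all weights by $8/\eta$. They become integers of sum $m^{O(1)}$. Clear the denominators of the coordinates and apply lemma 3. We have shown:

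**Theorem 9** *The $r$-Clique problem on $\nu$ vertices reduces, in time $(2^r\nu)^{O(1)}$, to deciding whether $\mathrm{opt}_k(T)$ is at most a given threshold. Here $k=8\cdot3^r+3$, and $T$ is a set of $(2^r\nu)^{O(1)}$ distinct integers of $O(r\log\nu)$ bits, all of unit weight.* □

**Corollary 10** *Unit-weight clustering on the line is W[1]-hard with parameter $k$. Moreover, allowing factors polynomial in the input length:*

*(a) An $f(k)n^{o(\log k)}$ algorithm would solve $r$-Clique in time $g(r)\nu^{o(r)}$.*

*(b) An $n^{o(\log n)}$ algorithm would detect cliques of size $\lceil\log_2\nu\rceil$ in time $\nu^{o(\log\nu)}$.* □

## 3.7 Lower bound for arbitrary weights

In the $\ell$-SUM problem we are given lists $a_1,\dots,a_\ell:Q\to\mathbb Z$, and ask whether $a(s)=\sum_ia_i(s_i)$ vanishes for some $s\in Q^\ell$.

**Theorem 11** *The $\ell$-SUM problem reduces in polynomial time to weighted clustering of $O(\ell q^2)$ points on the line with $k=6\ell+3$. In particular weighted clustering on the line is NP-hard. An algorithm with runtime $f(k)N^{o(k)}$, where $N$ denotes input length, would solve $\ell$-SUM in time $g(\ell)N^{o(\ell)}$.*

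**Proof:** Apply proposition 7 with $L=3\ell$ and all offsets $0$. Now call $x$ proper if $x_{3i-2}=x_{3i-1}=x_{3i}=s_i$ for each $i$. Choose a power of two $\sigma\le1$, of polynomial length, with $\sigma|a_i(j)|\le\eta$ for all $i,j$.

Give $z_{t,j}$ weight $\eta\,\omega_{t,j}$, where for each $i$ and $j$

$$\sum_{t=3i-2}^{3i}\omega_{t,j}\,(1,z_{t,j},z_{t,j}^2)=\sum_{t=3i-2}^{3i}(1,t,t^2)+\sigma a_i(j)\,(1,0,1).$$

This is a $3\times3$ Vandermonde system whose nodes lie in $[0,L+1]$ and are at least $1/2$ apart. Its inverse has entries $O^*(1)$. Hence $\omega_{t,j}=1+O^*(\eta)$, and the weights are admissible.

Let $(A_0,M_0,B_0)=\sum_{t=1}^L(1,t,t^2)$. For proper $x$, equation (1) gives

$$\phi(Z(x))=\eta^2\big[(A_0+\sigma a(s))(B_0+\sigma a(s))-M_0^2\big].$$

Use the tables to subtract $\eta^2\sigma(A_0+B_0)a_i(x_{3i})$ for each $i$, and to charge $\eta$ for each unequal consecutive pair within a triple. As before, the minimum in (3) is attained at a proper $x$. It equals

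$$\eta^2(A_0B_0-M_0^2)+\eta^2\sigma^2\min_sa(s)^2 .$$

Precision $2^{-b}=\eta^2\sigma^2/4$ decides whether $a$ has a zero. The NP-complete problem Partition is the case $q=1$, $a_i(0)=-a_i(1)$. □

# 4 The cases $d\ge2$

It suffices to treat the plane. There, many clusters can occupy thin parallel strips, and each of a row of disjoint discs can meet every strip. This is the configuration behind the quadratic complexity of weighted Voronoi diagrams [1]. We test one pair of vertices at each meeting.

**Theorem 12** *The $r$-Clique problem on $\nu$ vertices reduces in polynomial time to unit-weight clustering in the plane with $k=4r$. The points are distinct and have integer coordinates bounded by $\nu^{O(1)}$.*

**Proof:** Let the vertices be $0,\dots,\nu-1$. Assume that $2\le r\le\nu$ and that there is an edge. Take $m=\nu$ as the size parameter. For $1\le i\le2r$ and $1\le j\le r$ introduce integer variables with the following domains:

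- $y_i\in\{0,\dots,\nu-1\}$ for odd $i$. For even $i$, $y_i$ is an abbreviation for $-y_{i-1}$.
- $z_j\in\{0,\nu,\dots,(\nu-1)\nu\}$.
- $x_{ij}\in\{0,\dots,\nu^2-1\}$ for even $i$.
- For $i=2h-1$, $x_{ij}$ ranges over the numbers $\nu v'-v$, where $v,v'$ are equal vertices if $h=j$ and adjacent vertices if $h\ne j$.

The number $\nu v'-v$ determines $(v,v')$. Therefore

$$E=\sum_{i,j}\frac{j^2}2\,(x_{ij}+y_i-z_j)^2$$

has a zero on these domains exactly when the graph has an $r$-clique. At integer arguments $E$ is either $0$ or at least $1/2$.

Since $\sum_iy_i=0$, the products $y_iz_j$ cancel in the expansion of $E$. Thus $E$ equals $\sum j^2x_{ij}(y_i-z_j)$ plus a multiple of the square of each variable, with coefficient at least $1/2$.

Place a core of weight $H$ at $(0,i\eta)$ for each $i$. Place cores of weight $16j^2H$ at $(j+\frac14,0)$ and at $(j+\frac14+\eta,0)$ for each $j$. The remaining points will have total weight and coordinates $O^*(1)$. Separating the cores then costs $O^*(\eta^{-3})$, while joining two costs at least $\eta^{-4}$. So an optimal partition separates them. Call the respective clusters $R_i$, $C_j$ and $D_j$.

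Each variable is assigned two clusters, a unit of weight $\lambda$, and a family of locations. The last column below is the potential of the first core minus that of the second, for $\xi=O^*(\eta^2)$.

| variable | clusters | $\lambda$ | location | difference of potentials |
|---|---|---|---|---|
| $y_i$, $i$ odd | $R_i,R_{i+1}$ | $1$ | $(0,(i+\frac12)\eta+\xi)$ | $2\eta^{-2}\xi$ |
| $z_j$ | $C_j,D_j$ | $16j^2$ | $(j+\frac14+\frac\eta2+\xi,0)$ | $32j^2\eta^{-2}\xi$ |
| $x_{ij}$ | $R_i,C_j$ | $\eta$ | $(j+\xi,i\eta)$ | $H[(2j+8j^2)\xi-16i^2j^2\eta^2]+O^*(\eta)$ |

A variable with domain $a_0<\dots<a_q$ receives beads of weights $\lambda(a_h-a_{h-1})$, $1\le h\le q$, at locations with $\xi=O^*(\eta^2)$ to be chosen below.

At these locations, every core other than the two listed has potential at least $\eta^{-1}$ above that of the first. This is immediate for $y_i$ and $z_j$. For $x_{ij}$ there are three cases:

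- The core of $R_{i'}$ has excess $(i-i')^2\eta^{-1}$.
- The core of $D_j$ has excess $8j^2\eta^{-2}+O^*(\eta^{-1})$.
- The cores of $C_{j'}$ and $D_{j'}$, $j'\ne j$, have excess at least $H$, because $4j'|j-j'-\frac14|\ge j+1$.

By lemma 1 every bead lies in one of its two clusters. Give the variable the integer value $a$ when the first cluster takes weight $\lambda(a-a_0)$.

Consider the cost of pairs of beads. Up to $O^*(\eta^2)$ only two kinds matter. Beads of $x_{ij}$ meet beads of the $y$-variable of $R_i$ at squared distance $j^2+O^*(\eta)$. They meet beads of $z_j$ in $C_j$ at squared distance $1/16+O^*(\eta)$. The total is $\eta P+O^*(\eta^2)$, where

$$P=\sum_{i,j}j^2x_{ij}(y_i-z_j)+(\text{an affine function}).$$

The affine function is determined by the endpoints of the domains and has coefficients $O^*(1)$. Hence $E-P$ is a sum of univariate quadratics $V$, one for each variable, with leading coefficients at least $1/2$.

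Now locate bead $h$ of a variable by equating the last column of the table, without its error term, to

$$\frac\eta\lambda\cdot\frac{V(a_h)-V(a_{h-1})}{a_h-a_{h-1}}.$$

Solve for $\xi$ and round to a multiple of $\eta^5$. This gives distinct locations with $\xi=O^*(\eta^2)$. The bead pays $\eta(V(a_h)-V(a_{h-1}))+O^*(\eta^2)$ more with its first core than with its second.

By lemma 2 the cost of the partition is

$$K+\eta(E+X)+O^*(\eta^2)$$

for a computable constant $K$. Here $X=0$ if, for each variable, the first cluster takes an initial segment of the beads, and $X\ge1$ otherwise. Initial segments correspond exactly to values in the domains. So the optimum is below $K+\eta/4$ if and only if there is an $r$-clique.

All weights are multiples of $\eta$, all coordinates are multiples of $\eta^5$, and both are polynomially bounded. Rescale and apply lemma 3. □

**Corollary 13** *For each fixed $d\ge2$, unit-weight clustering in $\mathbb R^d$ is strongly NP-hard, and has no FPTAS unless P = NP. An $f(k)n^{o(k)}$ algorithm would solve $r$-Clique in time $g(r)\nu^{o(r)}$.*

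**Proof:** The costs in theorem 12 are polynomially bounded integers, so an FPTAS would compute the optimum exactly. The other claims are immediate. □

# 5 Discussion

Equation (1) explains the role of weights. Once the weight $A$ of a cluster is fixed, its cost $AB-M^2$ is concave in the other moments. With unit weights we can try every value of $A$, and concavity then confines the search to the vertices of a polygon. With arbitrary weights $A$ takes too many values, and the product $AB$ supplies the convex term used in theorem 11.

The sum-of-squares criterion $\psi(S)=\phi(S)/|S|$, with which $\phi$ is compared in [15], behaves differently in both dimensions. It is polynomial on the line. In the plane Bai, Fomin and Xu [2] have recently solved it in time $n^{o(k)}$, and their linear lower bound on the exponent begins in dimension 3. Optimal regions for $\psi$ are convex, whereas both of our constructions use clusters that surround others.

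The lower bounds are conditional, and we have determined the exponents only up to constant factors. We do not know whether the linear exponent for weighted points on the line can be derived from Clique in place of $\ell$-SUM.

# 6 Appendix: proof of lemma 8

Index a sequence $s\in Q^{3^j}$ by ternary strings $i_j\cdots i_1$ in lexicographic order. Call it *consistent*, with base $a$ and digits $z_1,\dots,z_j$, if

$$s_{i_j\cdots i_1}=a+\sum_{h:\,i_h=1}z_h$$

for all strings. Its first and last entries are then both $a$, and its digits are integers in $[-q,q]$. We first construct a function that recognizes consistency.

Let $\beta=24q$ and let $\mu$ be a real variable. The *residue* of a consistent sequence of length $3^j$ is $\rho_j$, where $\rho_0=\mu$ and $\rho_h=\beta(\rho_{h-1}-z_h)$. Since $\beta>2q$, different digit strings of the same length give residues differing by a nonzero multiple of $\beta$.

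For $|\gamma|\le6$ define $G_0^\gamma(s)=\mu^2+\gamma s\mu$. For $j\ge1$ split $s$ into thirds $s^1,s^2,s^3$, and put

$$a=\mathrm{last}(s^1),\qquad z=\mathrm{first}(s^2)-\mathrm{last}(s^1),\qquad z'=\mathrm{last}(s^2)-\mathrm{first}(s^3),$$

$$G_j^\gamma(s)=\frac{\beta^2}3\Big[G_{j-1}^{3+3\gamma/\beta}(s^1)+G_{j-1}^{-6}(s^2)+G_{j-1}^{3}(s^3)\Big]+\frac{\beta^2}2(z^2+z'^2)-\gamma\beta az .$$

All superscripts remain in $[-6,6]$.

**Lemma 14** *For every real $\mu$, if $s$ is consistent with base $a$ and residue $\rho$, then $G_j^\gamma(s)=\rho^2+\gamma a\rho$. If $s$ is not consistent, then $G_j^\gamma(s)\ge30q^2$. In either case $G_j^\gamma(s)\ge-9q^2$.*

**Proof:** The last assertion follows from the first two, which we prove by induction. The case $j=0$ is the definition.

Suppose that some third is inconsistent, or that the thirds are consistent but do not share their digits. Then one of the three terms in the bracket is at least $30q^2$. In the first case this is the induction hypothesis. In the second, some third has $|\rho|\ge\beta/2=12q$, so its value is at least $|\rho|(|\rho|-6q)\ge72q^2$. Hence

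$$G_j^\gamma(s)\ge\frac{\beta^2}3(30-18)q^2-6\beta q^2\ge30q^2 .$$

Otherwise the thirds share their digits and their residue $\rho$. Their bases are $a$, $a+z$ and $a+z-z'$. Put $v=\beta(\rho-z)$ and $v'=\beta(\rho-z')$. Substitution gives

$$G_j^\gamma(s)=\tfrac12(v^2+v'^2)+\gamma av .$$

If $z=z'$, then $s$ is consistent with residue $v$, and this is the required value. If $z\ne z'$, then $s$ is inconsistent and $v^2+v'^2\ge\beta^2/2$. Since $\frac14v^2+\gamma av\ge-36q^2$, the value is at least $\beta^2/8-36q^2=36q^2$. □

Unfolding the recursion, and numbering the entries $1,\dots,\ell=3^r$, we obtain

$$G_r^0(s)=\beta^{2r}\mu^2+\mu\sum_i\alpha_is_i+\sum_i\tilde\pi_i(s_i,s_{i+1}).$$

The coefficients are integers of $O(r\log q)$ bits. Indeed, whenever a term $\Lambda G_j^\gamma$ occurs in the expansion, both $\Lambda$ and $\Lambda\gamma$ are integers, by induction from the top. Consider

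$$4\beta^{2r}\min_\mu G_r^0(s)=4\beta^{2r}\sum_i\tilde\pi_i(s_i,s_{i+1})-\Big(\sum_i\alpha_is_i\Big)^2. \tag{7}$$

By lemma 14 this is a positive integer if $s$ is inconsistent. It is $0$ if $s$ is consistent, since then $G_r^0(s)=\rho_r^2$ and $\mu$ can be chosen to make $\rho_r$ vanish.

It remains to test the digits. Label vertex $v\in\{0,\dots,\nu-1\}$ by $v+2\nu v^2<2\nu^3$, as in the usual construction of Sidon sets. A sum of two labels determines $v+v'$ and $v^2+v'^2$, and hence the two vertices. Obtain $E$ from (7) by adding $1$ for each failure of the following conditions:

- The entry indexed $0\cdots0$ is $0$.
- Each entry whose index has one $1$, and otherwise zeros, is a label.
- Each entry whose index has two $1$s, and otherwise zeros, is the sum of the labels of the ends of an edge.

Each condition concerns a single entry, so its penalty can be included in the tables $\pi_i$.

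A zero of $E$ is a consistent sequence whose digits are the labels of $r$ pairwise adjacent vertices. Conversely, the labels of an $r$-clique define a consistent sequence with base $0$. Its entries lie between $0$ and $2r\nu^3=q$, and it is a zero of $E$. □
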